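# A Short Proof of the GSmooth Certified Bound via a Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

GSmooth (Hao et al., 2022) certifies a classifier against non-resolvable semantic transformations by adding isotropic noise inside a surrogate network. We give a short, self-contained proof of its main theorem, with the same radius. One volume-preserving substitution moves the attack into the noise density, and one convexity inequality bounds the derivative. The proof uses no block Jacobians, no integration by parts and no derivative of the classifier. It also repairs an invalid step in the original argument. Isotropy is mentioned beside the original theorem but is not used in its proof, and we show that it cannot be dropped. For arbitrary noise, half of the radius is always certified, and the factor one half is optimal.

## 1 Introduction

Randomized smoothing turns any classifier into one with a certified radius (Lécuyer et al., 2019; Cohen et al., 2019). It extends naturally to resolvable transformations, for which an attack followed by a random transformation is again a transformation in the same family. Many common corruptions, such as zoom blur, lack this property. Hao et al. (2022) model them by a surrogate network and inject a second noise into its latent layer. Their main result, Theorem 2 of that paper, gives a certified radius for this construction.

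The original proof pads all variables to a common dimension and differentiates through the classifier and the decoder. It then inverts a block Jacobian, integrates by parts and identifies a worst-case classifier. The final steps are taken from two earlier proofs. Along the way, a matrix that depends on the integration variable is pulled out of an integral, which is not valid in general.

In this paper, we replace that argument by a substitution and one short lemma. The complete proof is in Appendix A.1. It covers nonlinear encoders, non-Gaussian noise and arbitrary measurable classifiers.

One point about the statement needs care. Hao et al. describe the latent noise as isotropic in the paragraph after their theorem, but not in the theorem itself. We settle both readings. With rotation-invariant latent noise, the full radius holds (Theorem 1). Without any condition on the latent noise, the statement is false (Theorem 3), and we prove it with the best possible constant (Theorem 2). The proof of Theorem 1 does not use these two further results.

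## 2 Related Work

### 2.1 Proof Techniques for Randomized Smoothing

Cohen et al. (2019) derive the Gaussian radius from the Neyman–Pearson lemma. Salman et al. (2019) reprove it by bounding the derivative of the smoothed classifier in terms of its value. Yang et al. (2020) extend this differential method to general additive noise and introduce the function $\Phi$ used below. Like Hao et al., we follow their plan of bounding a derivative and integrating, and we prove every step that we need. Our way of writing $\Phi$ is the tail-expectation formula of Rockafellar and Uryasev (2002). The comparison in Lemma 1 is a standard convex-order argument.

### 2.2 Certification beyond Additive Noise

Fischer et al. (2020) and Li et al. (2021) smooth over transformation parameters. Korzh et al. (2023) differentiate the noise density with respect to the attack parameter, as we do, and bound the derivative numerically for resolvable transformations. Lyu et al. (2024) certify multi-step defenses using the adaptive composition theorem of Dong et al. (2022). Our substitution exhibits GSmooth as a two-step mechanism of this kind, so for Gaussian noise that theorem would be another way to finish.

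The construction, the radius and the split into a resolvable part and a residual are due to Hao et al. (2022). Our substitution is an integrated form of their Jacobian identity. We know of no other proof of their theorem.

## 3 Proposed Analysis

This section fixes the setting and states the certified bounds.

### 3.1 Problem Formulation

Let $f:\mathbb R^n\to[0,1]^K$ be a classifier and $x\in\mathbb R^n$ an input. All maps are Borel, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The surrogate consists of $F_1:\mathbb R^m\to\mathbb R^n$ and $F_2,H:\mathbb R^n\to\mathbb R^n$. An attack with parameter $\xi$ produces
$$y_\xi=H\big(F_1(\xi)+F_2(x)\big).$$
The transformation noise $\theta\in\mathbb R^m$ and the latent noise $\eta\in\mathbb R^n$ are independent, with densities $g$ and $k$. (Hao et al. write $\theta'$ and $g'$ for $\eta$ and $k$.) With the padding coordinates removed, the GSmooth classifier is
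$$\tilde G(y)=\mathbb E\,f\big(H(F_1(\theta)+\eta+F_2(y))\big).\tag{1}$$
We call $k$ *isotropic* if $k(\eta)$ depends only on $\|\eta\|$.

We make explicit the conventions on which the original argument relies. The zero attack is trivial, that is, $y_0=x$. The functions $g$, $k$, $F_1$ and $\xi\mapsto F_2(y_\xi)$ are $C^1$. The parameters $\xi$ and $\theta$ take values in a convex set $P\subseteq\mathbb R^m$ containing $0$, and
$$L=\sup_{\xi,\theta\in P}\left\|\frac{\partial F_2(y_\xi)}{\partial\xi}-\frac{\partial F_1(\theta)}{\partial\theta}\right\|<\infty,\qquad M^*=\sqrt{1+L^2}.\tag{2}$$
If $F_1$ is affine, then (2) does not involve $\theta$, and $\theta$ need not lie in $P$.

Define the scores
$$X=-\nabla g(\theta)/g(\theta),\qquad Y=-\nabla k(\eta)/k(\eta).$$
For a unit vector $v\in\mathbb R^{m+n}$ and $0<p<1$, put $\gamma_v=\langle (X,Y),v\rangle$ and $c_v(p)=\inf\{c:\mathbb P(\gamma_v>c)\le p\}$. Then
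$$\Phi(p)=\sup_{\|v\|=1}\Big\{p\,c_v(p)+\mathbb E\big(\gamma_v-c_v(p)\big)_+\Big\},\qquad \Phi(0)=\Phi(1)=0.\tag{3}$$
If $\gamma_v$ has no atom at $c_v(p)$, the expression in braces is $\mathbb E[\gamma_v\mathbb I\{\gamma_v>c_v(p)\}]$, the formula of Hao et al. Otherwise it also counts the part of the atom needed to reach mass $p$, in agreement with the definition of Yang et al. (2020). In either case it equals $\mathbb E[h\gamma_v]$ for some *test* $h$ of mean $p$, where a test is a function of $(\theta,\eta)$ with values in $[0,1]$.

We assume that $X$ and $Y$ are integrable, since otherwise $\Phi=\infty$ on $(0,1)$ and the radius below is zero. The scores then have mean zero, so $\Phi\ge0$ by Jensen's inequality.

Finally, let $A$ be the top class at $x$, and suppose that
$$1\ge\tilde G(x)_A\ge\underline{p_A}\ge\overline{p_B}\ge\max_{j\ne A}\tilde G(x)_j .$$
The GSmooth radius is
$$R=\frac1{2M^*}\int_{\overline{p_B}}^{\underline{p_A}}\frac{\mathrm dp}{\Phi(p)}.\tag{4}$$
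A radius $\rho$ is *certified* if $A$ maximizes $\tilde G(y_\xi)_i$ over $i$ for every $\xi\in P$ with $\|\xi\|\le\rho$, and is the only maximizer when $\|\xi\|<\rho$. Appendix A.4 shows that the conventions on ties, atoms and the range of $\theta$ are necessary.

### 3.2 Certified Bound for Isotropic Latent Noise

**Theorem 1** (**The GSmooth bound**, Hao et al., 2022, Theorem 2; proof in Appendix A.1). *If the latent noise is isotropic, the radius $R$ is certified. If $F_1$ is affine, $R$ is certified for every latent noise.*

**Remark.** No symmetry of $g$ is required, and neither density has to be log-concave.

The same proof gives the Gaussian formula, which Hao et al. state for affine $F_1$. Let $\Psi$ be the inverse of the standard Gaussian distribution function.

**Corollary 1.** *If $\theta\sim\mathcal N(0,\sigma_1^2I)$ and $\eta\sim\mathcal N(0,\sigma_2^2I)$, then the radius*
$$\frac{\Psi(\underline{p_A})-\Psi(\overline{p_B})}{2\sqrt{\sigma_1^{-2}+L^2\sigma_2^{-2}}}$$
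*is certified, whether or not $F_1$ is affine.*

### 3.3 Certified Bound for General Latent Noise

When neither hypothesis of Theorem 1 holds, the worst-case loss is exactly a factor of two.

**Theorem 2** (**General latent noise**, proof in Appendix A.2). *For every $F_1$ and every latent noise, the radius $R/2$ is certified.*

**Theorem 3** (**Sharpness**, proof in Appendix A.3). *For every $\lambda>1/2$ there is an instance in which $\lambda R$ is not certified. It has two classes, smooth $F_1,F_2,H$, and smooth positive densities. In particular, Theorem 1 fails if both of its hypotheses are removed.*

## 4 Proof Sketch and Theoretical Analysis

### 4.1 Proof Sketch of Theorem 1

Consider the attacks $\xi=tu$ for a unit vector $u$, and let $q(t)$ be the smoothed score of one class. We integrate over $s=\theta+tu$ and over the input $z$ of the decoder $H$. The classifier then no longer depends on $t$, and differentiating the density gives
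$$q'(t)=\mathbb E\big[h\,(\langle X,u\rangle+\langle Y,w(\theta)\rangle)\big],\qquad \|w(\theta)\|\le L,$$
where $h$ is a test of mean $q(t)$. Convexity and isotropy allow us to bound this as if $w(\theta)$ were a fixed vector of length $L$. The result is $|q'|\le M^*\Phi(q)$. Two scores moving at this speed need time at least $R$ to meet.

### 4.2 Theoretical Insights

- **The source of $M^*$.** To keep $(s,z)$ fixed as $t$ grows, $\theta$ must move at unit speed and $\eta$ at speed at most $L$. The constant $\sqrt{1+L^2}$ bounds their joint speed. This observation replaces the block-Jacobian computation.

- **The role of isotropy.** The direction $(u,w(\theta))$ is random, whereas $\Phi$ is a supremum over fixed directions. Appendix A.2 of Hao et al. passes from one to the other when it takes $M(\xi,\theta)$ outside the integral over $\theta$. This is harmless for affine $F_1$, where $w$ is constant. For nonlinear $F_1$, a classifier can use $\theta$ to exploit a different direction of the latent noise in different regions, as in Theorem 3. Under isotropy all directions are equivalent, so it gains nothing.

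## 5 Conclusion

The GSmooth radius follows from a change of variables, a convexity inequality and a one-dimensional integration. It holds for isotropic latent noise and for affine parameter encoders, which includes the Gaussian setting proposed for practical use. In general, half of the radius holds and no larger fraction does. Like the original theorem, these results concern the surrogate transformation. We have not considered its approximation error.

## A Proofs of Theorems

For a unit vector $u\in\mathbb R^m$ and a map $w$ with $\|w(\theta)\|\le L$ almost surely, write
$$S_w=\langle X,u\rangle+\langle Y,w(\theta)\rangle .$$

### A.1 The Proof of Theorem 1

**Lemma 1.** *Let $h$ be a test of mean $p\in(0,1)$. If $w$ is constant or $k$ is isotropic, then $\mathbb E[hS_w]\le M^*\Phi(p)$.*

*Proof.* If $w$ is constant, let $w_*=w$. Otherwise let $w_*$ be any fixed vector of length $L$. For every real $c$,
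$$\mathbb E[hS_w]\le cp+\mathbb E(S_w-c)_+\le cp+\mathbb E(S_{w_*}-c)_+ .\tag{5}$$
The first inequality holds because $0\le h\le1$. For the second, suppose that $k$ is isotropic and condition on $\theta$. For each real $b$, the function $a\mapsto\mathbb E(b+\langle Y,a\rangle)_+$ is convex and depends only on $\|a\|$, so it is nondecreasing in $\|a\|$.

Now $S_{w_*}=\mu\gamma_v$ for a unit vector $v$, where $\mu=\|(u,w_*)\|\le M^*$. With $c=\mu\,c_v(p)$, the right side of (5) is at most $\mu\Phi(p)\le M^*\Phi(p)$. ∎

*Proof of Theorem 1.* The case $\xi=0$ is the hypothesis on $\tilde G(x)$. Fix $\xi\in P\setminus\{0\}$ and let $u=\xi/\|\xi\|$. For $0\le t\le\|\xi\|$, put $a(t)=F_2(y_{tu})$ and $q_i(t)=\tilde G(y_{tu})_i$.

**The speed of a score.** The substitution $s=\theta+tu$, $z=\eta+F_1(\theta)+a(t)$ preserves volume. It turns (1) into
$$q_i(t)=\iint f_i(H(z))\;g(s-tu)\,k\big(z-F_1(s-tu)-a(t)\big)\,\mathrm dz\,\mathrm ds .\tag{6}$$
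Only the density depends on $t$. In the original variables, its $t$-derivative is $g(\theta)k(\eta)S_{w_t}$, where
$$w_t(\theta)=a'(t)-F_1'(\theta)u .$$
(Where a $C^1$ density vanishes, so does its gradient.) By (2) we have $\|w_t(\theta)\|\le L$, and $w_t$ is constant in $\theta$ if $F_1$ is affine.

Since $\mathbb E|S_{w_t}|\le\mathbb E\|X\|+L\,\mathbb E\|Y\|$, the fundamental theorem of calculus and Fubini's theorem show that $q_i$ is Lipschitz, with $q_i'(t)=\mathbb E[hS_{w_t}]$ for almost every $t$. Here $h=f_i(H(z))$ is a test of mean $q_i(t)$. Lemma 1, applied to $\pm(u,w_t)$, gives
$$|q_i'(t)|\le M^*\Phi(q_i(t))\quad\text{for almost every }t.\tag{7}$$
This also holds where $q_i(t)\in\{0,1\}$, because the derivative vanishes at an interior extremum.

**The meeting time of two scores.** Suppose that $q_A(t_0)=q_j(t_0)$ for some $j\ne A$. For $\delta>0$, the substitution rule for Lipschitz functions and (7) give
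$$\int_{\overline{p_B}}^{\underline{p_A}}\frac{\mathrm dp}{\Phi(p)+\delta}\le\int_{q_j(0)}^{q_A(0)}\frac{\mathrm dp}{\Phi(p)+\delta}=\int_0^{t_0}\left(\frac{q_j'}{\Phi(q_j)+\delta}-\frac{q_A'}{\Phi(q_A)+\delta}\right)\mathrm dt\le2M^*t_0 .$$
Letting $\delta\downarrow0$ yields $t_0\ge R$. Since $q_A(0)\ge q_j(0)$, continuity gives $q_A(t)>q_j(t)$ for $t<R$, and $q_A(t)\ge q_j(t)$ for $t\le R$. Take $t=\|\xi\|$. ∎

*Proof of Corollary 1.* Use (5) with $\|w_*\|=L$. Then $S_{w_*}\sim\mathcal N(0,\nu^2)$, where $\nu^2=\sigma_1^{-2}+L^2\sigma_2^{-2}$. For $c=-\nu\Psi(p)$, the right side of (5) equals $\nu\phi(\Psi(p))$, where $\phi$ is the standard Gaussian density. The proof above therefore applies with $\nu$ in place of $M^*$ and $\phi\circ\Psi=1/\Psi'$ in place of $\Phi$. ∎

### A.2 The Proof of Theorem 2

It suffices to use the following lemma in place of Lemma 1 in the proof of Theorem 1.

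**Lemma 2.** *For every $k$, every $w$ and every test $h$ of mean $p\in(0,1)$, we have $\mathbb E[hS_w]\le2M^*\Phi(p)$.*

*Proof.* Put $T=M^*\Phi(p)$, and define
$$r(\theta)=\mathbb E[h\mid\theta],\qquad C(\theta)=\mathbb E[h\langle Y,w(\theta)\rangle\mid\theta],\qquad D=\max\{0,\mathbb E[r(\theta)\langle X,u\rangle]\}.$$
Then $\mathbb E[hS_w]\le D+\mathbb E\,C(\theta)$. There is a test $e(\theta)$ of mean $p$ with $\mathbb E[e\langle X,u\rangle]=D$, namely $r(\theta)$ or the constant $p$. Lemma 1 with $w=0$ shows that $D\le T$.

Fix $\theta_0$ with $\|w(\theta_0)\|\le L$, and write $b(\eta)=h(\theta_0,\eta)$, $r=r(\theta_0)$ and $C=C(\theta_0)$. We combine the independent tests $e$ and $b$ into a test of mean $p$, and apply Lemma 1 to it with the constant vector $w(\theta_0)$. Recall that $X$ and $Y$ have mean zero.

- If $r\le p$, use $b+\alpha e(1-b)$ with $\alpha=\frac{p-r}{p(1-r)}\in[0,1]$. This gives $\frac{p-r}{p}D+\frac{1-p}{1-r}C\le T$, that is,
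$$p(1-p)C\le(T-D)\,p(1-r)+D\,r(1-r).$$
- If $r>p$, use $b-\alpha(1-e)b$ with $\alpha=\frac{r-p}{r(1-p)}\in[0,1]$. This gives $\frac{r-p}{1-p}D+\frac prC\le T$, that is,
$$p(1-p)C\le(T-D)\,r(1-p)+D\,r(1-r).$$

In both cases,
$$p(1-p)C\le(T-D)\big(p(1-r)+r(1-p)\big)+D\,r(1-r).$$
Now average over $\theta_0\sim g$. Since $\mathbb Er=p$ and $\mathbb E[r(1-r)]\le p(1-p)$, we get $\mathbb EC\le2(T-D)+D$. Hence $D+\mathbb EC\le2T$. ∎

### A.3 The Proof of Theorem 3

*Proof.* Fix a small $\varepsilon>0$, and then a large $N$. Take $m=1$, $n=2$, $P=\mathbb R$, $x=0$, $H=\mathrm{id}$ and
$$F_1(\theta)=\big(N\theta,\ \beta(\theta)/\varepsilon\big),\qquad \beta(\theta)=\sqrt{\theta^2+N^{-2}}-N^{-1},\qquad F_2(y_1,y_2)=(y_1,0).$$
Then $y_0=x$ and $F_2(y_\xi)=(N\xi,0)$, so $M^*=\sqrt{1+\varepsilon^{-2}}$.

Let $\theta,\eta_1\sim\mathcal N(0,\varepsilon^{-2})$, $E\sim\mathrm{Exp}(1)$ and $W\sim\mathcal N(0,1)$ be independent, and put $\eta_2=E+W/N$. For $z\in\mathbb R^2$, define
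$$s(z)=z_1/N-\varepsilon^2,\qquad V(z)=s(z)\big(z_2-|s(z)|/\varepsilon-\varepsilon\big).$$
Let $f_2=1$ where $V<0$ and $f_2=1/N$ elsewhere, and let $f_1=1-f_2$. Under the attack $\xi$, the classifier is evaluated at
$$z=\big(N(\theta+\xi)+\eta_1,\ \beta(\theta)/\varepsilon+\eta_2\big).$$

**Class 2 wins at $\xi=\varepsilon^2$.** Here $s=\theta+\eta_1/N$. The symmetry $(\theta,\eta_1)\mapsto-(\theta,\eta_1)$ reverses the sign of $V$, and $V\ne0$ almost surely. Hence $\tilde G(y_\xi)_2=\frac12+\frac1{2N}$.

**Class 1 wins at $\xi=0$.** As $N\to\infty$, we have $s\to\theta-\varepsilon^2$ and $z_2\to|\theta|/\varepsilon+E$ almost surely. Thus $V$ tends to $(\theta-\varepsilon^2)E>0$ when $\theta>\varepsilon^2$, and to $(\theta-\varepsilon^2)(E-2\varepsilon)$ when $\theta<0$. The remaining event $0\le\theta\le\varepsilon^2$ has probability at most $\varepsilon^3/\sqrt{2\pi}$. For large $N$, it follows that
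$$\tilde G(x)_2\le\overline{p_B}:=\tfrac12e^{-2\varepsilon}+\varepsilon^3<\tfrac12 .$$
Take $\underline{p_A}=1-\overline{p_B}$.

**The radius.** Let $\phi_N$ be the density of $W/N$. The density $\kappa$ of $\eta_2$ is positive and analytic, and it satisfies $\kappa'=\phi_N-\kappa$. Therefore
$$Y_2=1-\phi_N(\eta_2)/\kappa(\eta_2)\le1 .$$
This is a nonconstant analytic function of $\eta_2$, and the other two scores are independent $\mathcal N(0,\varepsilon^2)$ variables. So no $\gamma_v$ has atoms, and (3) is exactly the formula of Hao et al.

For every test $h$ of mean $p$,
$$\mathbb E[hY_2]\le p,\qquad -\mathbb E[hY_2]=\mathbb E[(1-h)Y_2]\le1-p .$$
The Gaussian scores together contribute at most $\varepsilon$ to $\mathbb E[h\gamma_v]$. Hence $\Phi(p)\le\max\{p,1-p\}+\varepsilon$, and
$$R\ge\frac{1-e^{-2\varepsilon}-2\varepsilon^3}{2\sqrt{1+\varepsilon^{-2}}\,(\underline{p_A}+\varepsilon)}=(2+o(1))\,\varepsilon^2\qquad(\varepsilon\to0).$$
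For $\lambda>1/2$ and small $\varepsilon$, the prediction therefore changes at $\xi=\varepsilon^2<\lambda R$. ∎

### A.4 Necessity of the Conventions

In the following examples, $m=n=1$, $H=\mathrm{id}$ and $x=0$. The classifier outputs class 1 on $(-\infty,b)$ and class 2 elsewhere, and $\underline{p_A},\overline{p_B}$ are the exact scores.

**Ties.** Take standard Gaussian noises, $F_1(\theta)=\theta$, $F_2(y)=2y$ and $b=2$. Then $R=1$, and the two classes tie at $\xi=1$. So uniqueness cannot be claimed at $\|\xi\|=R$, and the radius in Theorem 1 cannot be increased in general.

**Atoms.** Let $g=k\propto e^{-\psi}$, where $\psi$ is smooth, even, convex and affine on $[1,\infty)$. Every $\gamma_v$ has an atom at its maximum, of mass at least $\mathbb P(\theta>1)^2$. Omitting that atom would give $\Phi=0$ near $0$. For $F_1=F_2=\mathrm{id}$ and large $b$, this would give $R=\infty$, although the prediction changes at $\xi=b$.

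**The range of $\theta$.** Take standard Gaussian noises, $F_2=\mathrm{id}$, $b=1$ and $F_1(\theta)=\chi(N\theta)$, where $\chi$ is smooth and compactly supported, with $\chi(t)=2t$ on $[-1,1]$. Restricting (2) to $|\xi|,|\theta|\le1/N$ would give $M^*=1$ and $R\to1$ as $N\to\infty$. Yet class 2 wins at $\xi=1/N$ for large $N$. The supremum in (2) must therefore cover the values taken by the noise $\theta$.
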